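\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\F{\mathcal F}
\def\U{\mathcal U}
\def\ph{\varphi}
\def\wh{\widehat}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\dist{\operatorname{dist}}

\begin{document}

\begin{center}
{\Large\bf Multivariate measurement error models with a curved compact support and an unknown error distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Recovering the density of a variable measured with error is usually thought to require a known error distribution, additional data, or a special error structure. We show that in dimension $d\ge2$ a curved compact support can take their place. Suppose that the density is sufficiently smooth and strictly positive on a convex body with smooth, positively curved boundary, and that the error has all moments and a characteristic function without real zeros. Then, unless the density lies in an explicit nowhere dense set, one measurement per subject identifies the support, the density, the error distribution and the regression function up to translation. This is false when $d=1$.

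We also obtain rates when the support is known and the error has an exponential moment of order $\kappa$ and is ordinary smooth of order $\beta$, also after exponential tilting. They depend on an index $\kappa_f$ computed from the density and the curvature at opposite boundary points. The known-error minimax rate is attained if $\kappa>2\kappa_f$. For $\beta\ge d$ we determine the local minimax exponent for the density at every $\kappa$. It is smaller than the known-error exponent if $\kappa<2\kappa_f$, and it is zero exactly when $\kappa\le\kappa_f$.
\end{abstract}

{\it Keywords:} Blind deconvolution, compact support, errors in covariates, identification, minimax rate.

\section{Introduction}

In density deconvolution we observe $n$ independent copies of $W=X+U$, where $X\in\R^d$ has probability density function (pdf) $f$ and the error $U$ is independent of $X$ with distribution $\mu$. The problem is well understood when $\mu$ is known (Carroll and Hall, 1988; Fan, 1991; Comte and Lacour, 2013). If $f$ has $q$ derivatives and the characteristic function of $U$ decays like $|t|^{-\beta}$, the minimax rate in $L_2$ is $n^{-q/(2q+2\beta+d)}$. A companion problem is to estimate $m(x)=E(Y\mid X=x)$ from copies of $(W,Y)$, and it has a similar theory (Fan and Truong, 1993).

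Jiang, Ma and Carroll (2018) proposed that much can be gained by assuming that $f$ has a compact support on which it is positive. They worked with $d=1$ and known $\mu$, and mentioned unknown $\mu$ as a further complication. The gain they stated was the error-free rate. Over the Sobolev classes used here that rate is not attainable; see Theorem \ref{th:lower}(a), whose proof also covers $d=1$. We show that their assumption brings a different gain. When $d\ge2$ and the support is smooth, convex and positively curved, it generically makes knowledge of $\mu$ unnecessary. For identification, all we ask of $U$ is finite moments and the usual condition that its characteristic function has no real zeros.

An unknown $\mu$ is normally handled with replicates (Li and Vuong, 1998) or a sample of errors (Johannes, 2009). Without such data, earlier work restricts the form of $\mu$. Butucea and Matias (2005) take it to be known up to scale. Delaigle and Hall (2016) take it to be symmetric. Meister (2007) uses a compact support together with knowledge of the error characteristic function near the origin. Schennach and Hu (2013) identify a regression model with independent additive errors in both variables. Closest to our work, Gassiat, Le Corff and Leh\'ericy (2022) identify a large class of multivariate signals when $U$ splits into two independent blocks, and obtain logarithmic rates. We assume more about $X$ than they do, and their identification theorem needs neither of our two conditions on $U$. In return, we need no independence among the error coordinates, and for ordinary smooth errors with sufficiently light tails we reach the polynomial known-error rate.

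The mechanism is topological. At high frequencies, the complex zeros of the characteristic function of $X$ form sheets indexed by a direction on the unit sphere. The imaginary part of a sheet is an odd function of the direction. When $d\ge2$ the sphere is connected, so every sheet crosses $\R^d$. The error has no zeros there, and so no sheet can be attributed to it. The rate then depends on how far the sheets move away from $\R^d$, compared with how far the tails of $U$ allow us to follow them.

Several ingredients are borrowed. Separating convolution factors by their zero sheets was proposed in imaging by Lane and Bates (1987). The sheets for the indicator of a convex body were described by Kobayashi (1989) and used for the covariogram problem by Bianchi (2016). Our stability proof adapts interpolation at the zeros of sine-type functions (Levin, 1996). Like Gassiat et al.\ (2022), we estimate by minimizing a contrast built from the empirical characteristic function.

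Section \ref{sec:method} defines the estimators and Section \ref{sec:asym} states the results. Section \ref{sec:example} gives examples and Section \ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Estimation procedures}\label{sec:method}

\subsection{Probability density function estimation}\label{sec:density}

Throughout, $d\ge2$, $\alpha=(d+1)/2$, and $q>\alpha$ is an integer. The support $\Omega$ is a compact convex body whose boundary is $C^\infty$ and has positive Gauss curvature. We write $\|\cdot\|$ for the $L_2$ norm and $H^q(\Omega)$ for the Sobolev space on the interior of $\Omega$. Its elements are continuous on $\Omega$, and we extend them by zero. For a function or measure $u$, let
\[
\ph_u(z)=\int e^{iz\cdot x}u(dx),\qquad z=t+iy\in\C^d .
\]
Let $\Gamma(T,k)=\{t+iy:|t|<T,\ |y|<k\}$. Integrals over subsets of $\C^d$ are with respect to $dt\,dy$.

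Fix $\beta,\kappa>0$ and $M>1$. Let $\F$ be the set of pdfs on $\Omega$ with $\|f\|_{H^q}\le M$ and $f\ge1/M$. Let $\U=\U(\beta,\kappa,M)$ be the set of distributions $\mu$ with $\int e^{\kappa|u|}\mu(du)\le M$ and
\begin{equation}\label{eq:below}
|\ph_\mu(t+iy)|\ge M^{-1}(1+|t|)^{-\beta}\quad\text{if $y=0$, or if $|t|\ge M$ and $|y|\le\kappa$.}
\end{equation}
Let $\U^+=\U^+(\beta,\kappa,M)$ be the subset on which also
\begin{equation}\label{eq:above}
|\ph_\mu(t+iy)|\le M(1+|t|)^{-\beta}\quad\text{for all $t$ and all $|y|\le\kappa$.}
\end{equation}

Put $\wh\Phi_0(z)=n^{-1}\sum_{j=1}^n e^{iz\cdot W_j}$ and
\[
D(H)=\sup_{T\in\{1,2,4,\dots\}}T^{-d}\int_{\Gamma(T,\kappa/2)}|H|^2 .
\]
We let $(\wh f,\wh\mu)$ minimize $D(\wh\Phi_0-\ph_g\ph_\nu)$ over $g\in\F$ and over $\nu$ in the assumed error class, either $\U$ or $\U^+$. The set $\F$ is compact in $L_2$, the error classes are weakly compact, and the criterion is lower semicontinuous. Hence a measurable minimizer exists. There is no bandwidth to choose.

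\subsection{Regression function estimation}\label{sec:regression}

When responses are available, put $\wh\Phi_1(z)=n^{-1}\sum_{j=1}^nY_je^{iz\cdot W_j}$. We let $(\wh f,\wh m,\wh\mu)$ minimize
\[
D(\wh\Phi_0-\ph_g\ph_\nu)+D(\wh\Phi_1-\ph_{\tilde mg}\ph_\nu)
\]
over the same $(g,\nu)$ and over all $\tilde m$ with $\|\tilde m\|_{H^q}\le M$.

\section{Identification and asymptotic results}\label{sec:asym}

\subsection{Results of probability density function estimation}

Identification rests on three conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The support $\Omega$ is as in Section \ref{sec:density}, $f\in H^q(\Omega)$, and $f>0$ on $\Omega$, including its boundary.
\item The error has finite moments of all orders, and $\ph_\mu(t)\ne0$ for all $t\in\R^d$.
\item There is no nonconstant polynomial $P$ without zeros in $\R^d$ such that $\ph_f/P$ is entire.
\end{enumerate}

Condition (C1) is a multivariate form of the assumption of Jiang et al.\ (2018). Condition (C2) allows skewed errors with dependent coordinates, ordinary smooth or super smooth. Condition (C3) says that $f$ does not arise by applying a differential operator with nonvanishing symbol to another compactly supported function. We show that it is both necessary and generic.

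\begin{Th}\label{th:ident}
Let $f$ satisfy (C1).
\begin{enumerate}[label=(\alph*)]
\item Assume (C3). Suppose $f*\mu=g*\nu$, where $\mu$ and $\nu$ satisfy (C2) and $g$ satisfies (C1) on a possibly different support. Then there is $c\in\R^d$ with $g=f(\cdot-c)$ and $\nu=\mu(\cdot+c)$.
\item If (C3) fails, there are a pdf $g\neq f$ satisfying (C1) on the same support, and $\mu,\nu$ satisfying (C2), such that $f*\mu=g*\nu$.
\end{enumerate}
\end{Th}

\begin{Pro}\label{pro:generic}
For every $\Omega$, the pdfs that satisfy (C1) and violate (C3) are nowhere dense, in the $H^q$ topology, among those that satisfy (C1).
\end{Pro}

If the errors have mean zero, then $c=0$ in part (a).

\begin{Rem}\label{rem:one}
Let $d=1$ and let $f$ take different values at the two endpoints. Lemma \ref{lem:line} remains valid and shows that $\ph_f$ has nonreal zeros. Thus (C3) fails, and the proof of part (b) applies. So identification generically fails for $d=1$ and generically holds for $d\ge2$.
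\end{Rem}

We turn to rates, for which $\Omega$ is known. For a unit vector $\omega$, let $x(\omega)$ be the boundary point with outer normal $\omega$, and let $K(\omega)$ be the Gauss curvature there. Define
\[
A_f(\omega)=\frac{(2\pi)^{(d-1)/2}f\{x(\omega)\}}{K(\omega)^{1/2}},\qquad
L_f(\omega)=\log\frac{A_f(\omega)}{A_f(-\omega)},\qquad
v(\omega)=x(\omega)-x(-\omega).
\]
The index that governs the rate is
\[
\kappa_f=\max_{|\omega|=1}\frac{|L_f(\omega)|}{|v(\omega)|}.
\]
It is continuous on $\F$, where $L_2$ convergence implies uniform convergence. The main step is the following stability inequality.

\begin{Pro}\label{pro:stable}
Let $\F_0\subset\F$ be closed in $L_2$, with every member satisfying (C3), and let $\kappa_0=\max_{f\in\F_0}\kappa_f$. If $\kappa_0<\kappa_1<\kappa$, there is $C$ such that for all $f\in\F_0$, $g\in\F$, $\mu,\nu\in\U$ and $T\ge1$,
\[
\|g-f\|^2\le C\Big\{\int_{\Gamma(T,\kappa_1)}(1+|t|)^{2\beta}|\ph_g\ph_\nu-\ph_f\ph_\mu|^2+T^{-2q}\Big\}.
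\]
\end{Pro}

To state the rates, put
\[
s(k)=\min\Big\{\frac12,\Big(1-\frac k\kappa\Big)_+\Big\},\qquad
\rho(s)=\min\Big\{s,\ \frac{2qs}{2q-1+2s(2\beta+d+1)}\Big\}.
\]
The function $\rho$ increases continuously from $\rho(0)=0$ to $\rho(1/2)=q/(2q+2\beta+d)$.

\begin{Th}\label{th:upper}
Let $\F_0$ and $\kappa_0$ be as in Proposition \ref{pro:stable}. The following hold uniformly over $f\in\F_0$ and over $\mu$ in the error class.
\begin{enumerate}[label=(\alph*)]
\item For either error class and every $\kappa>0$, $E\|\wh f-f\|^2\to0$.
\item For either error class, if $\kappa>2\kappa_0$, then $E\|\wh f-f\|^2\le Cn^{-2q/(2q+2\beta+d)}$.
\item For the class $\U^+$, if $\kappa_0<\kappa\le2\kappa_0$, then $E\|\wh f-f\|^2\le C_\eps n^{-2\rho\{s(\kappa_0)\}+\eps}$ for every $\eps>0$.
\end{enumerate}
\end{Th}

\begin{Th}\label{th:lower}
Let $f$ satisfy (C1), let $\delta>0$, and suppose that $\U^+(\beta,\kappa,M_0)$ is nonempty for some $M_0<M$. Let
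\[
\mathcal R_n=\inf_{\tilde f}\ \sup_{\|g-f\|_{H^q}\le\delta}\ \sup_{\nu\in\U^+}E_{g,\nu}\|\tilde f-g\|^2,
\]
where $\tilde f$ ranges over all estimators based on $W_1,\dots,W_n$ and $g$ over pdfs on $\Omega$.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal R_n\ge cn^{-2q/(2q+2\beta+d)}$. This remains true when $\nu$ is fixed at a suitable known member of $\U^+$.
\item If $\beta\ge d$ and $\kappa<2\kappa_f$, then $\mathcal R_n\ge c_\eps n^{-2\rho\{s(\kappa_f)\}-\eps}$ for every $\eps>0$.
\end{enumerate}
\end{Th}

By Proposition \ref{pro:generic}, for $f$ in an open dense subset of the interior of $\F$, we may take $\F_0$ to be a small closed $H^q$ ball around $f$. For such $f$ and $\beta\ge d$, the two theorems show that the minimax exponent over $\U^+$ tends to $\rho\{s(\kappa_f)\}$ as the ball shrinks. There are two thresholds. If $\kappa>2\kappa_f$, not knowing $\mu$ costs only a constant. If $\kappa_f<\kappa<2\kappa_f$, it costs a power of $n$. If $\kappa\le\kappa_f$, estimation is still consistent but no polynomial rate is possible. The estimator does not use $\kappa_f$.

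\subsection{Results of regression mean function estimation}

We add two conditions.
\begin{enumerate}[label=(D\arabic*)]
\item $E(Y\mid X,U)=m(X)$ and $E(Y^2\mid X,U)\le M$.
\item $\|m\|_{H^q}\le M$.
\end{enumerate}
Condition (D1) allows binary, count and heteroscedastic responses. No shape restriction is placed on $m$.

\begin{Th}\label{th:mean}
\begin{enumerate}[label=(\alph*)]
\item Under (C1)--(C3) and (D1), the distribution of $(W,Y)$ determines $m$ almost everywhere on the support, up to the translation in Theorem \ref{th:ident}.
\item Under (D1) and (D2), the estimator $\wh f$ of Section \ref{sec:regression} satisfies Theorem \ref{th:upper}. Moreover, uniformly over the same classes,
\[
E\|\wh m-m\|^2\le C\{E\|\wh f-f\|^2+n^{-2q/(2q+2\beta+d)}\}.
\]
Hence all conclusions of Theorem \ref{th:upper} hold for $\wh m$.
\item With $f$ known and the known error distribution of Theorem \ref{th:lower}(a), the minimax risk for $m$ under (D1) and (D2) is at least $cn^{-2q/(2q+2\beta+d)}$.
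\end{enumerate}
\end{Th}

Thus $\wh m$ also attains the known-error minimax rate when $\kappa>2\kappa_0$.

\section{Examples}\label{sec:example}

The elliptical Laplace-type error with $\ph_\mu(t)=(1+t^{\rm T}\Sigma t)^{-\beta/2}$, where $\Sigma$ is positive definite, belongs to $\U^+$ for large $M$ when $\kappa^2\|\Sigma\|<1$. So do finite mixtures of such errors with a common $\beta$. Invertible linear transformations of independent Laplace coordinates belong to $\U$ with $\beta=2d$, for small $\kappa$ and large $M$.

If $\Omega$ and the boundary values of $f$ are centrally symmetric, then $\kappa_f=0$, whatever $f$ does in the interior. If $\Omega$ is a ball, $\kappa_f$ is at most the Lipschitz constant of $\log f$.

Let $f(x)\propto e^{c\cdot x}$ on the unit ball. The zero set of $\ph_f$ is the union of the irreducible quadrics $(z-ic)\cdot(z-ic)=j_k^2$, where the $j_k$ are the positive zeros of the Bessel function $J_{d/2}$. Each contains the real points with $t\cdot c=0$ and $|t|^2=j_k^2+|c|^2$. So (C3) holds, and $\kappa_f=|c|$. For $d=q=\beta=2$, the exponent is $\rho=\min\{s,4s/(3+14s)\}$ with $s=s(|c|)$.

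On a cube, the same formula for $f$ with $c_1\ne0$ gives a product density. Applying Remark \ref{rem:one} to its first coordinate shows that it is not identified. Convexity alone is therefore not enough for this density.

\section{Discussion}\label{sec:discussion}

Under (C1)--(C3), the support of a multivariate covariate supplies the information that is usually sought in replicates or validation data. Identification does not require the support to be known. Our rates do, and they also use the high-frequency part of \eqref{eq:below}, which is stronger than its usual real version.

Some questions remain open. For $\kappa_f<\kappa\le2\kappa_f$ our bounds match only up to $n^\eps$, and Theorem \ref{th:lower}(b) is proved only for $\beta\ge d$. We do not know the exact rate when $\kappa\le\kappa_f$, or whether a response can improve the rate when $\kappa<2\kappa_f$. Finally, the estimator solves a nonconvex problem, and we have not studied its computation.

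\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

Write $h(\omega)=\omega\cdot x(\omega)$ and $w(\omega)=h(\omega)+h(-\omega)$. Directions $\omega$ are always real unit vectors. Constants $c,C$ may change from line to line. Every pdf satisfying (C1) lies in the interior of $\F$ for large $M$.

\subsection{The transform of a density on a curved body}

The first lemma is a finite-smoothness form of a classical expansion (Herz, 1962).

\begin{Lem}\label{lem:real}
Uniformly over $u\in H^q(\Omega)$, $r\ge1$, $\omega$ and $|y|\le\kappa$,
\[
r^\alpha\ph_u(r\omega+iy)=\sum_{\pm}A_u(\pm\omega)e^{-y\cdot x(\pm\omega)}e^{\pm i\{rh(\pm\omega)-\pi\alpha/2\}}+O(r^{-1/4}\|u\|_{H^q}).
\]
\end{Lem}

\begin{proof}
Replacing $u$ by $ue^{-y\cdot x}$, we may take $y=0$. Put $p=d-1$ and consider $I(b)=\int_{\partial\Omega}be^{ir\omega\cdot x}dS$ for $b\in H^\sigma(\partial\Omega)$ of norm one. The phase has two critical points $x(\pm\omega)$, both nondegenerate. We use a partition of unity and local coordinates, which can be chosen uniformly in $\omega$ by compactness.

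Away from the critical points the phase is a coordinate, and the contribution is $O(r^{-\sigma})$. Near them, Morse's lemma and Parseval's identity give, apart from the factor $e^{\pm irh(\pm\omega)}$,
\[
\int_{\R^p}\tilde b(\xi)e^{\mp ir|\xi|^2/2}d\xi
=(2\pi r)^{-p/2}e^{\mp i\pi p/4}\int_{\R^p}\ph_{\tilde b}(\eta)e^{\pm i|\eta|^2/(2r)}d\eta .
\]
This is $O(r^{-p/2})$ if $\sigma>p/2$. If $\sigma>(p+1)/2$, the last exponential may be replaced by one with error $O(r^{-p/2-1/4})$, because $|e^{i\theta}-1|\le2|\theta|^{1/4}$. Interpolation with the trivial bound at $\sigma=0$ gives $I(b)=O(r^{-\min(p/2,\sigma-1/4)})$ for all $\sigma\ge1/4$.

Now integrate by parts $q$ times in the direction $\omega$. With ${\bf n}$ the outer normal,
\[
\ph_u(r\omega)=\sum_{j=0}^{q-1}\frac{(-1)^j}{(ir)^{j+1}}I\{(\omega\cdot{\bf n})\partial_\omega^ju\}+O(r^{-q}\|u\|_{H^q}).
\]
The $j$th trace lies in $H^{q-j-1/2}(\partial\Omega)$, and $q\ge\alpha+1/2$. The term $j=0$ gives the stated expansion, and the others are $O(r^{-\alpha-1/4}\|u\|_{H^q})$.
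\end{proof}

For $g\in\F$, a direction $\omega$ and $|y|\le\kappa$, put
\[
\Psi(\zeta)=\ph_g(\zeta\omega+iy),\qquad \Theta(\zeta)=\max_{x\in\Omega}|e^{i\zeta\omega\cdot x}|,\qquad \zeta\in\C .
\]
Let $\mathcal C_k$ be the circle $|\zeta|=\pi(2k+\alpha)/w(\omega)$, and let
\[
c_k=\frac{\pi(2k+1+\alpha)+i\{L_g(\omega)-y\cdot v(\omega)\}}{w(\omega)} .
\]

\begin{Lem}\label{lem:line}
For every small $\eta>0$ and every sufficiently large $k_0$, the following hold with constants independent of $g,\omega,y$.
\begin{enumerate}[label=(\roman*)]
\item $|\Psi|\le C(1+|\zeta|)^{-\alpha}\Theta$ on $\C$, and $|\Psi|\ge c|\zeta|^{-\alpha}\Theta$ on $\mathcal C_k$ for $k\ge k_0$.
\item For $k\ge k_0$, $\Psi$ has exactly one zero $\zeta_k$ within $\eta$ of $c_k$, and $|\Psi'(\zeta_k)|\ge ck^{-\alpha}$. The only zeros outside $\mathcal C_{k_0}$ are the $\zeta_k$ and $-\bar\zeta_k$.
\item The number of zeros inside $\mathcal C_{k_0}$, with multiplicity, is at most a constant $N$.
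\end{enumerate}
\end{Lem}

\begin{proof}
Put $B_\pm=A_g(\pm\omega)e^{-y\cdot x(\pm\omega)}$ and $w=w(\omega)$, and note that $\Psi(-\bar\zeta)=\overline{\Psi(\zeta)}$. The function $(\zeta+i)^\alpha e^{i\zeta h(-\omega)}\Psi(\zeta)$ has polynomial growth in the upper half-plane. By Lemma \ref{lem:real}, its value at real $r$ is
\[
B_-e^{i\pi\alpha/2}+B_+e^{-i\pi\alpha/2}e^{irw}+B_01_{\{r<0\}}e^{irw}+O\{(1+|r|)^{-1/4}\}
\]
for a bounded constant $B_0$. By the Phragm\'en--Lindel\"of theorem it is bounded, so it is the Poisson integral of these values.

If $\re\zeta\ge0$, the Poisson kernel is monotone on $r<0$ and at most $1/(\pi|\zeta|)$ there. The third term therefore contributes $O(1/|\zeta|)$. The fourth contributes $o(1)$ as $|\zeta|\to\infty$. Treating the lower half-plane in the same way, we get, uniformly for $\re\zeta\ge0$,
\[
\zeta^\alpha\Psi(\zeta)=\sum_\pm B_\pm e^{\pm i\{\zeta h(\pm\omega)-\pi\alpha/2\}}+o\{\Theta(\zeta)\}.
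\]
The sum has simple zeros at the $c_k$, and its modulus is at least $c\Theta$ at distance $\eta$ or more from them. This gives (i), and Rouch\'e's theorem locates the zeros. The minimum principle for $\Psi(\zeta)/(\zeta-\zeta_k)$ on $|\zeta-c_k|\le\eta$ bounds the derivative. Part (iii) follows from Jensen's formula and $\Psi(0)\ge c$.
\end{proof}

Below, $r_0$ is a constant that exceeds by at least one the radius of $\mathcal C_{k_0}$ and all $|\im\zeta_k|$.

\begin{Lem}\label{lem:local}
Let $\mathcal G$ be a uniformly bounded family of holomorphic functions on a ball $B$ centered at $0\in\C^d$. Suppose no sequence in $\mathcal G$ tends to zero locally uniformly. Then $|V(0)|^2\le C\int_B|VG|^2$ for all $G\in\mathcal G$ and all $V$ holomorphic on $B$.
\end{Lem}

\begin{proof}
By Montel's theorem it suffices to treat $G$ near a fixed limit $G_0\not\equiv0$. Some complex line through $0$ contains a small circle centered at $0$ on which $G_0$ has no zeros. Then $|V(0)|\le C\max|VG|$ over this circle. Now apply the mean value inequality to $VG$.
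\end{proof}

\subsection{Proofs of Theorem \ref{th:ident} and Proposition \ref{pro:generic}}

We use three standard facts about several complex variables.
\begin{enumerate}[label=(F\arabic*)]
\item If one convergent power series divides another as formal series, the quotient converges. This follows from uniqueness in Weierstrass division.
\item A positive divisor on $\C^d$ that is dominated by the divisor of an entire function of order at most one is itself the divisor of an entire function of order at most one (Lelong and Gruman, 1986, Chapter 3).
\item The irreducible analytic components of the zero set of a nonzero polynomial are the zero sets of its irreducible factors. Such a factor divides every entire function that vanishes on its zero set.
\end{enumerate}

\begin{Lem}\label{lem:divide}
Let $f$ satisfy (C1).
\begin{enumerate}[label=(\alph*)]
\item If an entire function $G$ divides $\ph_f$ and has no real zeros, then for every $\omega$ the function $\zeta\mapsto G(\zeta\omega)$ has at most $N$ zeros, all in $|\zeta|\le r_0$.
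\item Assume (C3). If $B$ is entire and $B/\ph_f$ is holomorphic near every point of $\R^d$, then $B/\ph_f$ is entire.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Apply Lemma \ref{lem:line} with $g=f$ and $y=0$, and fix $k\ge k_0$. The simple zero $\zeta_k(\omega)$ is continuous in $\omega$. Since $\ph_f(-\bar z)=\overline{\ph_f(z)}$ and $c_k(-\omega)=\overline{c_k(\omega)}$, we have $\zeta_k(-\omega)=\overline{\zeta_k(\omega)}$. The sphere is connected, so $\zeta_k(\omega)$ is real for some $\omega$.

The set of $\omega$ with $G\{\zeta_k(\omega)\omega\}=0$ is closed. It is also open. Indeed, by Hurwitz's theorem a zero of $G(\cdot\,\omega)$ persists when $\omega$ moves, and the only zero of $\ph_f(\cdot\,\omega)$ nearby is $\zeta_k(\omega)$. The set omits the directions where $\zeta_k$ is real, so it is empty. The zeros $-\bar\zeta_k(\omega)$ are covered by changing $\omega$ to $-\omega$. Only the zeros inside $\mathcal C_{k_0}$ remain.

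(b) The polar divisor of $B/\ph_f$ misses $\R^d$ and is dominated by the divisor of $\ph_f$. By (F2), it is the divisor of an entire $G$ of order at most one. By (a) and Hadamard's theorem, $G(\zeta\omega)$ is an exponential $e^{c\zeta}$ times a polynomial of degree at most $N$.

Hence $Q(z)=G(z)G(-z)$ is a polynomial of degree at most $2N$ on each line $\C\omega$. Its homogeneous Taylor terms of higher degree vanish on $\R^d$, so $Q$ is a polynomial, and $Q(0)\neq0$. If $G$ had a zero, an irreducible component of its zero set would be a component of $\{Q=0\}$. By (F3), $\ph_f$ would then have a nonconstant polynomial factor without real zeros, contrary to (C3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ident}(a)]
On $\R^d$ we have $\ph_g=(\ph_\mu/\ph_\nu)\ph_f$, and by (C2) the ratio is $C^\infty$ and has no zeros. Taking Taylor series at each real point and using (F1), we see that $V=\ph_g/\ph_f$ is holomorphic near $\R^d$. By Lemma \ref{lem:divide}(b), $V$ is entire.

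Now $V$ divides $\ph_g$ and has no real zeros. By Lemma \ref{lem:divide}(a) applied to $g$, the function $V(\zeta\omega)$ has finitely many zeros. It is an entire quotient of functions of exponential type, so it equals $e^{i\zeta c(\omega)}p_\omega(\zeta)$ for a polynomial $p_\omega$. Hermitian symmetry makes $c(\omega)$ real. By Lemma \ref{lem:line}(i), $V(r\omega)$ is bounded along the radii $r$ of the circles $\mathcal C_k$ belonging to $f$. Hence $p_\omega\equiv V(0)=1$. Finally, $c(\omega)=-i\omega\cdot\nabla V(0)$ is linear in $\omega$, so $V(t)=e^{ic\cdot t}$.
\end{proof}

Call a polynomial $P$ {\it low} if $P(0)=1$, its degree $\ell$ satisfies $1\le\ell\le N$, and for every $\omega$ all zeros of $P(\cdot\,\omega)$ lie in $|\zeta|\le r_0$. By Lemma \ref{lem:divide}(a), any polynomial that violates (C3) is low after normalization. The leading form of a low polynomial satisfies
\begin{equation}\label{eq:elliptic}
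|P_\ell(\omega)|\ge r_0^{-\ell}\quad\text{for all }\omega .
\end{equation}
This follows from the product of the roots where $P_\ell(\omega)\neq0$, and by continuity elsewhere.

\begin{proof}[Proof of Theorem \ref{th:ident}(b)]
Take an irreducible $P$ violating (C3), with $P(0)=1$. The polynomial $\overline{P(-\bar z)}$ also divides $\ph_f$. If it differs from $P$, replace $P$ by the product of the two. Then $P(i\partial)$ has real coefficients, and it is elliptic by \eqref{eq:elliptic}.

We have $\ph_f/P=\ph_u$ for a real $u$ supported in $\Omega$ (H\"ormander, 1990, Theorem 7.3.2), and $\int u=1$. The inverse of an elliptic differential operator has the transmission property: it maps zero extensions of $H^q(\Omega)$ functions to functions whose restrictions lie in $H^{q+\ell}(\Omega)$ (Boutet de Monvel, 1971). So $u\in H^q(\Omega)$. For small $\eps>0$, the pdf $g=(f+\eps u)/(1+\eps)$ satisfies (C1) and differs from $f$, and $P_\eps=(P+\eps)/(1+\eps)$ has no real zeros.

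Let $p$ be a product of hyperbolic secant densities with scale $b$. Then $\ph_p>0$ on $\R^d$ and $|\partial^\gamma p|\le C_\gamma b^{-|\gamma|}p$. For large $b$, both $\mu=P_\eps(i\partial)p$ and $\nu=P(i\partial)p$ are pdfs satisfying (C2). Finally, $\ph_f\ph_\mu=PP_\eps\ph_u\ph_p=\ph_g\ph_\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:generic}]
Work in the interior of $\F$, where $N$ and $r_0$ are fixed. It suffices to show that the set $\mathcal B$ of $f$ for which $\ph_f$ has a low factor is closed and has empty interior.

Let $f_j\to f$ with low factors $P_j$. The zeros of $P_j(\cdot\,\omega)$ are bounded away from $0$, so the coefficients of $P_j$ are bounded. Any limit point $P$ is low by \eqref{eq:elliptic}. By Lemma \ref{lem:local}, the quotients $\ph_{f_j}/P_j$ are locally bounded, so $P$ divides $\ph_f$. Thus $\mathcal B$ is closed.

Choose a smooth bump $\chi$ inside $\Omega$, with support so small that $\ph_\chi\ne0$ on $|z|\le r_0+1$. We ignore normalization, which does not affect zeros. After adding an arbitrarily small multiple of $\chi$ to $f$, we may assume that the zeros of $\zeta\mapsto\ph_f(\zeta e_1)$ in $|\zeta|\le r_0$ are simple. Put $J=N^2+1$ and $f_\tau=f+\tau\partial_2^J\chi$. This leaves those zeros unchanged.

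Let $\zeta^*$ be one of them. In the $(z_1,z_2)$ plane, the zero set of $\ph_{f_\tau}$ near $(\zeta^*,0)$ is a graph $z_1=u_\tau(z_2)$, and
\[
u_\tau(z_2)-u_{\tau'}(z_2)=c(\tau-\tau')z_2^J+O(z_2^{J+1}),\qquad c\neq0 .
\]
If $f_\tau\in\mathcal B$, then by \eqref{eq:elliptic} its low factor vanishes at $\zeta^*e_1$ for some such $\zeta^*$. The corresponding graph then coincides locally with an irreducible plane curve of degree at most $N$. If two values of $\tau$ shared the same $\zeta^*$, two distinct such curves would meet with multiplicity $J>N^2$, contradicting B\'ezout's theorem. So $f_\tau\in\mathcal B$ for only finitely many $\tau$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:stable}}

Extension by zero is bounded from $H^{1/4}(\Omega)$ to $H^{1/4}(\R^d)$. Interpolating between $L_2$ and $H^q$, we obtain for $|y|\le\kappa$
\begin{equation}\label{eq:tail}
\int_{|t|>T}|\ph_a(t+iy)|^2dt\le C\|a\|^{2-1/(2q)}(T^{-q}\|a\|_{H^q})^{1/(2q)}.
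\end{equation}
Call a continuous seminorm on $L_2(\Omega)$ {\it compact} if it tends to zero along weakly null sequences.

\begin{Lem}\label{lem:coercive}
Let $f\in\F$ and $\kappa_f<\kappa_1<\kappa$. There are $C$ and a compact seminorm $|\cdot|_*$ with the following property. For $g\in\F$ near $f$, real $a\in L_2(\Omega)$, $T\ge4$, and $V$ holomorphic on $\Lambda_T=\{M<|t|<T,\ |y|<\kappa_1\}$,
\[
\|a\|^2\le C\Big\{\int_{\Lambda_T}|\ph_a-V\ph_g|^2+\int_{|t|>T/2,\ |y|<\kappa_1}|\ph_a|^2+|a|_*^2\Big\}.
\]
\end{Lem}

\begin{proof}
{\it Step 1: zeros inside the tube.} Take a small $\eta<\min\{1,(\kappa_1-\kappa_f)/4\}$. Fix $\omega_0$ and put $y_0=L_f(\omega_0)v(\omega_0)/|v(\omega_0)|^2$, so that $|y_0|\le\kappa_f$. For $g$ near $f$ and $\omega$ in a small cap $S$ around $\omega_0$, we have $|L_g(\omega)-y_0\cdot v(\omega)|\le\eta w(\omega)$.

Apply Lemma \ref{lem:line} with $y=y_0$ and with $k_0$ so large that $\re\zeta_k>M+1$. The points $z_k(\omega)=\zeta_k\omega+iy_0$ are zeros of $\ph_g$, and the balls of radius $\eta$ around them lie in $\{|t|>M,\ |y|<\kappa_1\}$. A given $t+iy$ belongs to such a ball only if $\omega$ is within $C/|t|$ of $t/|t|$. For each such $\omega$ this happens for boundedly many $k$, all of order $|t|$. The mean value inequality therefore gives, for holomorphic $H$,
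\begin{equation}\label{eq:sample}
\int_S\sum_{k\ge k_0}k^{d-1}|H\{z_k(\omega)\}|^2d\omega\le C\int_{\text{union of the balls}}|H|^2 .
\end{equation}
The same holds for any measurable subfamily of the pairs $(\omega,k)$.

{\it Step 2: interpolation on a line.} First let $a$ be smooth with support in the interior of $\Omega$, and put $b(\zeta)=\ph_a(\zeta\omega+iy_0)$. Then $b/\Theta$ decreases faster than any power. Apply the residue theorem between $\mathcal C_{k_0}$ and $\mathcal C_k$, and let $k\to\infty$. By Lemma \ref{lem:line}, for $\im\zeta=r_0$,
\[
\frac{b(\zeta)}{\zeta\Psi(\zeta)}=\sum_{\lambda}\frac{b(\lambda)}{\lambda\Psi'(\lambda)(\zeta-\lambda)}
+\frac1{2\pi i}\int_{\mathcal C_{k_0}}\frac{b(u)\,du}{u\Psi(u)(\zeta-u)},
\]
where $\lambda$ runs over the $\zeta_k$ and $-\bar\zeta_k$.

These points are separated and lie in a fixed strip below $\im\zeta=r_0-1$. By the mean value inequality, $\sum|H(\lambda)|^2\le C\|H\|^2$ in the Hardy space of $\{\im\zeta<r_0\}$. By duality, $\sum\gamma_\lambda/(\zeta-\lambda)$ has squared $L_2$ norm at most $C\sum|\gamma_\lambda|^2$ on the line $\im\zeta=r_0$. Using Lemma \ref{lem:line}(i) and (ii), $2\alpha-2=d-1$, and $|b(-\bar\zeta_k)|=|b(\zeta_k)|$, we obtain
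\[
\int_\R|b(r+ir_0)|^2(1+|r|)^{d-1}dr\le C\sum_{k\ge k_0}k^{d-1}|b(\zeta_k)|^2+C\max_{|u|\le r_0}|b(u)|^2 .
\]
Since $\Omega$ is bounded, $b$ on $\R$ is the convolution of $b(\cdot+ir_0)$ with a fixed Schwartz function. So the same bound holds with $b(r)$ on the left. Integrating over $S$ gives
\begin{equation}\label{eq:cone}
\int_{t/|t|\in S}|\ph_a(t+iy_0)|^2dt\le C\int_S\sum_{k\ge k_0}k^{d-1}|\ph_a\{z_k(\omega)\}|^2d\omega+C\max_{|z|\le r_0+\kappa}|\ph_a(z)|^2 .
\end{equation}
By \eqref{eq:sample}, both sides are continuous in $a\in L_2(\Omega)$, so \eqref{eq:cone} holds for all real $a$. Its last term is the square of a compact seminorm.

If $\re\zeta_k<T-1$, then $\ph_a(z_k)=(\ph_a-V\ph_g)(z_k)$. We apply \eqref{eq:sample} to $\ph_a-V\ph_g$ for these pairs $(\omega,k)$, and to $\ph_a$ for the others. This bounds the first term on the right of \eqref{eq:cone} by the two integrals in the lemma.

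{\it Step 3: removing the tilt.} On $\R^d$, $\ph_a$ is the convolution of $\ph_a(\cdot+iy_0)$ with a fixed Schwartz function. Let $S'$ be the concentric cap of half the radius. If $t/|t|\in S'$ and $t'/|t'|\notin S$, then $|t-t'|\ge c(|t|+|t'|)$. That part of the convolution is therefore a Hilbert--Schmidt operator. Hence $\int_{t/|t|\in S'}|\ph_a(t)|^2dt$ is at most a multiple of the left side of \eqref{eq:cone} plus the square of a compact seminorm. Finitely many caps $S'$ cover the sphere, and Plancherel's theorem completes the proof.
\end{proof}

Suppose that Proposition \ref{pro:stable} fails. Then there are $f_j,g_j,\mu_j,\nu_j,T_j$ such that, with $a_j=g_j-f_j$ and $e_j=\ph_{g_j}\ph_{\nu_j}-\ph_{f_j}\ph_{\mu_j}$,
\begin{equation}\label{eq:contra}
\int_{\Gamma(T_j,\kappa_1)}(1+|t|)^{2\beta}|e_j|^2+T_j^{-2q}=o(\|a_j\|^2).
\end{equation}
In particular $T_j\to\infty$. Along a subsequence, the four parameters converge to $f\in\F_0$, $g\in\F$ and $\mu,\nu\in\U$, and $f*\mu=g*\nu$. Since the supports agree, Theorem \ref{th:ident} gives $g=f$.

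We may also assume that $b_j=a_j/\|a_j\|$ converges weakly to some $b$. Put $V_j=(1-\ph_{\nu_j}/\ph_{\mu_j})/\|a_j\|$. Then
\begin{equation}\label{eq:linear}
\ph_{b_j}-V_j\ph_{g_j}=\frac{e_j}{\|a_j\|\ph_{\mu_j}} .
\end{equation}
Near any real point, $\ph_{\mu_j}$ is bounded away from zero, so $V_j\ph_{g_j}\to\ph_b$ locally uniformly there. By Lemma \ref{lem:local} the $V_j$ are locally bounded. Thus $\ph_b/\ph_f$ is holomorphic near $\R^d$, and by Lemma \ref{lem:divide}(b) it is an entire function $V$.

By Lemma \ref{lem:line}(i), $|V(\zeta\omega)|\le C|\zeta|^\alpha$ on the circles $\mathcal C_k$ for every $\omega$. Hence $V$ is a polynomial. If its degree were positive, Lemma \ref{lem:real} would give $V\ph_f\notin L_2(\R^d)$, because $2-2\alpha+d-1=0$. So $V$ is constant, and $\int b=0$ forces $b=0$.

Now apply Lemma \ref{lem:coercive} to $b_j,g_j,V_j,T_j$. The first term tends to zero by \eqref{eq:below}, \eqref{eq:contra} and \eqref{eq:linear}. The second does so by \eqref{eq:tail} and \eqref{eq:contra}, and the third because $b_j$ is weakly null. This contradicts $\|b_j\|=1$. \qed

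\subsection{Proofs of Theorem \ref{th:upper} and Theorem \ref{th:mean}(a), (b)}

{\it The empirical transforms.} We claim that $E\,D(\wh\Phi_l-E\wh\Phi_l)\le C/n$ for $l=0,1$. The case $l=0$ is the case $Y\equiv1$. Put $Z_j(z)=Y_je^{iz\cdot W_j}$ and $\bar Z_j=Z_j-EZ_j$. Let $\langle\cdot,\cdot\rangle_T$ be the inner product on $\{|y|<\kappa/2\}$ with weight $e^{-|t|^2/T^2}$. Then
\[
n\|\wh\Phi_1-E\wh\Phi_1\|_T^2=n^{-1}\sum_j\|\bar Z_j\|_T^2+n^{-1}\sum_{j\ne k}\langle\bar Z_j,\bar Z_k\rangle_T .
\]
The first term is at most $CT^dn^{-1}\sum_j(1+Y_j^2e^{\kappa|W_j|})$, and this average has bounded mean and does not depend on $T$. The second is a degenerate $U$-statistic, whose second moment is at most
\[
2E|\langle Z_1,Z_2\rangle_T|^2\le CT^{2d}E\,e^{\kappa|W_1|+\kappa|W_2|-T^2|W_1-W_2|^2/2}\le CT^d .
\]
Here we used that $e^{\kappa|x|}(f*\mu)(x)$ is bounded and integrable. Dividing by $T^d$ and summing $T^{-d/2}$ over dyadic $T$ proves the claim.

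Put $e_0=\ph_{\wh f}\ph_{\wh\mu}-\ph_f\ph_\mu$ and, in the regression case, $e_1=\ph_{\wh m\wh f}\ph_{\wh\mu}-\ph_{mf}\ph_\mu$. Comparing the minimizer with the true parameter gives a random variable $\xi$ with $E\xi\le C$ and
\begin{equation}\label{eq:noise}
\int_{\Gamma(T,\kappa/2)}|e_l|^2\le\xi T^d/n\qquad\text{for all }T\ge1,\ l=0,1 .
\end{equation}

{\it Theorem \ref{th:upper}(a).} By compactness and Theorem \ref{th:ident}, \eqref{eq:noise} forces $\|\wh f-f\|\to0$ uniformly as $\xi/n\to0$. The loss is bounded, so its mean tends to zero.

{\it Theorem \ref{th:upper}(b).} Proposition \ref{pro:stable} with $\kappa_1=\kappa/2$ gives $\|\wh f-f\|^2\le C(\xi T^{2\beta+d}/n+T^{-2q})$. Take $T=n^{1/(2q+2\beta+d)}$.

{\it Theorem \ref{th:upper}(c).} Choose $\kappa_1>\kappa_0$ and a small $\eta>0$ with $\kappa_1+\eta<\kappa$. Put $s=1-(\kappa_1+\eta)/\kappa$, which lies in $(0,1/2)$. For dyadic $S$ let
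\[
I(y)=\int\big|e_0(z)(4\kappa^2+z\cdot z)^{(\beta+1)/2}e^{-z\cdot z/S^2}\big|^2dt,\qquad z=t+iy .
\]
By the Paley--Wiener theorem for tubes, $I$ is a Laplace transform of a nonnegative function, and so is log-convex on $|y|<\kappa$.

Lemma \ref{lem:real} and \eqref{eq:above} give $|e_0|\le C(1+|t|)^{-\alpha-\beta}$, whence $I(y)\le CS$. By \eqref{eq:noise} and convexity, $I(y)\le C\xi S^{2\beta+2+d}/n$ for $|y|\le\kappa/2-\eta$. Since $\kappa_1=2s(\kappa/2-\eta)+(1-2s)(\kappa-\eta)$, log-convexity yields
\[
S^{-2}I(y)\le C(\xi/n)^{2s}S^{\theta},\qquad |y|\le\kappa_1,\quad \theta=2s(2\beta+d+1)-1 .
\]
Up to a constant, the left side bounds the integral of $(1+|t|)^{2\beta}|e_0|^2$ over $S/2\le|t|\le S$, or over $|t|\le1$ if $S=1$. Summing over $S$ and using Proposition \ref{pro:stable},
\[
E\|\wh f-f\|^2\le C\{n^{-2s}T^{\theta_+}\log(2T)+T^{-2q}\}.
\]
The choice $T=n^{2s/(2q+\theta_+)}$ gives $Cn^{-2\rho(s)}\log n$. Finally, $s$ can be taken arbitrarily close to $s(\kappa_0)$.

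{\it Theorem \ref{th:mean}(a).} We have $E(Ye^{it\cdot W})=\ph_{mf}(t)\ph_\mu(t)$. Theorem \ref{th:ident} determines $f$ and $\mu$, and hence $m$.

{\it Theorem \ref{th:mean}(b).} The proof of Theorem \ref{th:upper} used only \eqref{eq:noise}, so it covers the joint estimator. Put $a=\wh f-f$, $b=\wh m\wh f-mf$ and $V=1-\ph_{\wh\mu}/\ph_\mu$. Then
\[
V\ph_{\wh f}=\ph_a-e_0/\ph_\mu,\qquad \ph_b=V\ph_{\wh m\wh f}+e_1/\ph_\mu .
\]
The gradient of $\ph_\mu$ is bounded on $|y|\le\kappa/2$. So by \eqref{eq:below} there is a fixed small $\eta>0$ with $|\ph_\mu(t+iy)|\ge c(1+|t|)^{-\beta}$ for all $t$ and all $|y|\le\eta$.

The functions $(1+|t|)^\alpha\ph_g(t+\cdot)$, for $g\in\F$ and $t\in\R^d$, satisfy the assumptions of Lemma \ref{lem:local}. This follows from Lemma \ref{lem:real} for large $t$, and from $\ph_g(0)=1$ and analyticity for bounded $t$. Also, $H^q(\Omega)$ is an algebra, so $|\ph_{\wh m\wh f}(t)|\le C(1+|t|)^{-\alpha}$. Therefore
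\[
|V(t)\ph_{\wh m\wh f}(t)|^2\le C\int_{|z-t|<\eta}|\ph_a-e_0/\ph_\mu|^2 .
\]
Integrate over $|t|\le T$, and use \eqref{eq:noise} together with the mean value inequality for $e_1$. Bound the remaining frequencies of $b$ by \eqref{eq:tail} and Young's inequality. The result is
\[
\|b\|^2\le C(\|a\|^2+\xi T^{2\beta+d}/n+T^{-2q}).
\]
Since $\wh m-m=(b-ma)/\wh f$, the choice $T=n^{1/(2q+2\beta+d)}$ completes the proof. \qed

\subsection{Proofs of Theorem \ref{th:lower} and Theorem \ref{th:mean}(c)}

{\it A base error distribution.} Place the origin in the interior of $\Omega$. Let $\eps\in(0,\kappa)$, $\kappa_2=\kappa+\eps$, and let $p$ be the pdf proportional to $\exp\{-\kappa_2(1+|x|^2)^{1/2}\}$. Its transform decreases faster than any power of $|t|$, uniformly for $|y|\le\kappa$. Mix a member of $\U^+(\beta,\kappa,M_0)$ with a small fixed proportion of $p$. This gives $\mu\in\U^+(\beta,\kappa,M_1)$ for some $M_1<M$, with $\mu\ge cp$ and $(f*\mu)(x)\ge ce^{-\kappa_2|x|}$.

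{\it Perturbations of the density.} Let $\omega_*$ attain $\kappa_f$ and let $\eta<1/4$ be small. Let $B_r$ be the union of the two balls $|t\mp T\omega_*|\le r\eta T$. Take a smooth even $\psi_0$, supported inside $\Omega$ and equal to one on a cube of side $l$. Let $\Lambda$ be the set of $k\in(2\pi/l)\mathbb Z^d$ with $|k-T\omega_*|\le\eta T$, so $|\Lambda|\asymp T^d$. For $\sigma\in\{0,1\}^\Lambda$ put
\[
a_\sigma(x)=\lambda\psi_0(x)\sum_{k\in\Lambda}\sigma_k\sin(k\cdot x),\qquad g_\sigma=f+a_\sigma .
\]
Then $\int a_\sigma=0$ and $\|a_\sigma\|_{H^q}\le C\lambda T^{q+d/2}$. For every $J$,
\begin{equation}\label{eq:packet}
|\ph_{a_\sigma}(t+iy)|\le C_J\lambda\{1+\dist(t,B_1)\}^{-J},\qquad |y|\le\kappa .
\end{equation}

By orthogonality on the cube, $\|a_\sigma-a_{\sigma'}\|^2$ is at least $c\lambda^2$ times the Hamming distance. Suppose that $\nu_\sigma\in\U^+$ and $\nu_0=\mu$. The Varshamov--Gilbert lemma and Theorem 2.5 of Tsybakov (2009) give $\mathcal R_n\ge c\lambda^2T^d$, provided that, for a small constant $c_0$,
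\begin{equation}\label{eq:fano}
\lambda^2T^d\le c_0T^{-2q},\qquad n\max_\sigma\chi^2(g_\sigma*\nu_\sigma,f*\mu)\le c_0T^d .
\end{equation}
We now drop the index $\sigma$; all bounds are uniform in it. Plancherel's theorem at finitely many $y$, with \eqref{eq:packet} and \eqref{eq:above}, shows that for each $\kappa'<\kappa$,
\begin{equation}\label{eq:weighted}
\int(a*\mu)^2e^{2\kappa'|x|}dx\le C\lambda^2T^{d-2\beta}.
\end{equation}

{\it Theorem \ref{th:lower}(a) and Theorem \ref{th:mean}(c).} Take $\nu=\mu$. By \eqref{eq:weighted}, $\chi^2\le C\lambda^2T^{d-2\beta}$. Then \eqref{eq:fano} holds with $T=n^{1/(2q+2\beta+d)}$ and $\lambda=cT^{-q-d/2}$. For regression, keep $f$ fixed and let $Y\in\{-1,1\}$ have conditional mean $m=a/f$. The joint densities of $(W,Y)$ are $(f\pm a)*\mu/2$. The $\chi^2$ divergence is unchanged, and so is the bound.

{\it Theorem \ref{th:lower}(b).} We change the error so that it cancels $a$ on a large ball. Take $\kappa/2<\kappa_1<\min(\kappa,\kappa_f)$, and $\eps$ so small that $\kappa_2<2\kappa_1$. For a small $\gamma>0$, set
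\[
T=n^\gamma,\qquad e^{\kappa R}=nT^{-(2\beta+d+1)},\qquad s=\frac{\kappa-\kappa_1+2\eps}{\kappa},\qquad \lambda=T^{-\alpha}e^{-s\kappa R}.
\]
We require
\begin{equation}\label{eq:gamma}
0<\gamma<\frac{2s}{2q-1+2s(2\beta+d+1)} .
\end{equation}
Then $R\asymp\log T$, and
\begin{equation}\label{eq:size}
\lambda^2T^d=n^{-2s}T^{2s(2\beta+d+1)-1}=o(T^{-2q}).
\end{equation}

{\it Step 1: the ideal correction.} For $|y|\le\kappa_1$ we have $|y\cdot v(\omega_*)|<|L_f(\omega_*)|$, so the two terms in Lemma \ref{lem:real} have different moduli. Since $\lambda T^\alpha\to0$, for small $\eta$ and large $n$,
\[
|\ph_g(t+iy)|\ge cT^{-\alpha},\qquad t\in B_3,\ |y|\le\kappa_1 .
\]
On this region $H=-\ph_\mu\ph_a/\ph_g$ is holomorphic and bounded by $C\tau$, where $\tau=\lambda T^{\alpha-\beta}$. For $t\notin B_2$ it is $O(\tau T^{-J})$ for every $J$.

Let $\vartheta$ be a smooth even cutoff with bounded derivatives, equal to one on $B_2$ and supported in $B_{5/2}$. Let $u_\infty$ be the real Schwartz function with transform $\vartheta H$. Take a smooth compactly supported partition of unity $\{\psi(\cdot-j):j\in\mathbb Z^d\}$, and put $u_j=\psi(\cdot-j)u_\infty$. Then
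\[
\ph_{u_j}(z)=(2\pi)^{-d}\int\vartheta(t')H(t')\ph_\psi(z-t')e^{i(z-t')\cdot j}dt' .
\]
For $0<|j|\le T$, shift $t'$ to $t'-i\kappa_1j/|j|$, evaluating $\vartheta$ at the real part. The shifted integral gains the factor $e^{-\kappa_1|j|}$. The remainder in Stokes' formula is supported where $\nabla\vartheta\neq0$, and there $H=O(\tau T^{-J})$. For $|j|>T$, integrate by parts instead. We obtain, for all $j$ and $|y|\le\kappa$,
\begin{equation}\label{eq:piece}
|\ph_{u_j}(t+iy)|\le C_J\tau e^{|y||j|}\{e^{-\kappa_1|j|}+(T+|j|)^{-J}\}\{1+\dist(t,B_3)\}^{-J}.
\end{equation}
Because $R\asymp\log T$, the terms $(T+|j|)^{-J}$ are negligible below when $J$ is large.

{\it Step 2: the new error distribution.} Put $u=\sum_{|j|\le R}u_j$ and $\nu=\mu+u-\ph_u(0)p$. Then $\nu$ has mass one, and $\ph_u(0)$ is smaller than any power of $T$. The function $u$ is supported in $|x|\le R+C$. By Fourier inversion and \eqref{eq:piece}, $|u(x)|\le C\tau T^de^{-\kappa_1|x|}$. Since $\beta\ge d$,
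\[
|u|/p\le C\tau T^de^{(\kappa_2-\kappa_1)R}=CT^{d-\beta}e^{-\eps R}\to0 .
\]
Also by \eqref{eq:piece}, for $|y|\le\kappa$,
\[
(1+|t|)^\beta|\ph_u(t+iy)|\le C\lambda T^\alpha R^de^{(\kappa-\kappa_1)R}=CR^de^{-2\eps R}\to0 .
\]
Thus $\nu$ is a probability distribution in $\U^+$ for large $n$.

{\it Step 3: the divergence.} We have $g*\nu-f*\mu=\Delta-\ph_u(0)\,g*p$, where $\Delta=a*\mu+g*u$. The last term is negligible because $g*p\le Cf*\mu$. On $\R^d$,
\[
\ph_\Delta=(1-\vartheta)\ph_\mu\ph_a-\ph_g\sum_{|j|>R}\ph_{u_j}.
\]
By \eqref{eq:packet}, \eqref{eq:piece} and Lemma \ref{lem:real}, $\|\Delta\|^2\le C\lambda^2T^{d-2\beta}R^{2d}e^{-2\kappa_1R}$. We use this on $|x|\le R+C$, where $f*\mu\ge ce^{-\kappa_2R}$. Outside that ball $\Delta=a*\mu$, and we use \eqref{eq:weighted} with $\kappa'=\kappa_1$. Together these give
\[
n\chi^2(g*\nu,f*\mu)\le Cn\lambda^2T^{d-2\beta}R^{2d}e^{-(2\kappa_1-\kappa_2)R}=CT^dR^{2d}e^{-3\eps R}=o(T^d).
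\]

Hence \eqref{eq:fano} holds, and $\mathcal R_n$ is at least a constant times the quantity in \eqref{eq:size}. If $2s(2\beta+d+1)>1$, let $\gamma$ approach the upper limit in \eqref{eq:gamma}. Otherwise let $\gamma$ approach zero. In both cases the exponent of $n$ in \eqref{eq:size} approaches $-2\rho(s)$. Finally, $s\to s(\kappa_f)$ as $\kappa_1\uparrow\min(\kappa,\kappa_f)$ and $\eps\downarrow0$. \qed

\section*{References}
\begin{description}[font=\normalfont,itemsep=0pt]
\item Bianchi, G. (2016). The covariogram and Fourier--Laplace transform in $\C^n$. {\it Proc. London Math. Soc.} 113, 1--23.
\item Boutet de Monvel, L. (1971). Boundary problems for pseudo-differential operators. {\it Acta Math.} 126, 11--51.
\item Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. {\it Bernoulli} 11, 309--340.
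\item Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. {\it J. Amer. Statist. Assoc.} 83, 1184--1186.
\item Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 569--609.
\item Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. {\it J. Roy. Statist. Soc. B} 78, 231--252.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\it Ann. Statist.} 19, 1257--1272.
\item Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. {\it Ann. Statist.} 21, 1900--1925.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. {\it Ann. Statist.} 50, 303--323.
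\item Herz, C. S. (1962). Fourier transforms related to convex sets. {\it Ann. of Math.} 75, 81--92.
\item H\"ormander, L. (1990). {\it The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\item Jiang, F., Ma, Y. and Carroll, R. J. (2018). A spline-assisted semiparametric approach to nonparametric measurement error models. arXiv:1804.00793.
\item Johannes, J. (2009). Deconvolution with unknown error distribution. {\it Ann. Statist.} 37, 2301--2323.
\item Kobayashi, T. (1989). Asymptotic behaviour of the null variety for a convex domain in a non-positively curved space form. {\it J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 36, 389--478.
\item Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. {\it J. Opt. Soc. Amer. A} 4, 180--188.
\item Lelong, P. and Gruman, L. (1986). {\it Entire Functions of Several Complex Variables}. Springer.
\item Levin, B. Ya. (1996). {\it Lectures on Entire Functions}. American Mathematical Society.
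\item Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. {\it J. Multivariate Anal.} 65, 139--165.
\item Meister, A. (2007). Deconvolving compactly supported densities. {\it Math. Methods Statist.} 16, 63--76.
\item Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. {\it J. Amer. Statist. Assoc.} 108, 177--186.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\end{description}

\end{document}
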